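# Stochastic Gradient Succeeds for Corrupted Bandits, up to a Sharp Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that the stochastic gradient bandit algorithm keeps its global convergence when an adaptive adversary corrupts a *polynomially growing* amount of its rewards. For *every* constant learning rate there is an explicit exponent $\alpha^*>0$ such that corruption $O(t^\gamma)$ with $\gamma<\alpha^*$ leaves almost sure convergence intact. If the optimal action is unique, the last iterate converges at rate $\tilde O(1/t)$. With $K$ actions, a unique optimum, reward gap $\Delta$ and learning rate below $\Delta/(4K)$, total corruption $C$ gives expected sub-optimality $O((1+C^{K-1})/t)$ and regret $O(\log T+C^{K-1})$. An oblivious attack shows that the power $K-1$ cannot be lowered. The analysis rests on two observations. First, conservation of the logits makes an action with a low logit expensive to move. Second, rounds in which the policy is undecided are so few that they can be charged to the adversary. For small learning rates, the guarantees extend to baselines and to Markovian, periodic and drifting rewards.

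## 1 Introduction

The gradient bandit algorithm (Sutton & Barto, 2018, Section 2.8) is REINFORCE with a softmax policy and a single state. It keeps no confidence bounds and no posterior. Mei et al. (2023, Theorems 5.1 and 5.5) nevertheless showed that it finds the optimal action almost surely, and stated an $O(1/t)$ rate in expectation. They assume i.i.d. rewards, pairwise distinct means, and one specific small learning rate.

The algorithm has no visible safeguard against misleading feedback, so the i.i.d. assumption deserves scrutiny:

> *How much of the feedback can be adversarial before stochastic gradient stops succeeding?*

| Reference | Learning rate $\eta$ | Guarantee | Rewards |
|---|---|---|---|
| Mei et al. (2023) | $\Delta_{\min}^2/(40K^{3/2})$ | a.s. convergence; $O(1/t)$ with a constant defined through the trajectory | i.i.d., no ties |
| Mei et al. (2024) | any | a.s. convergence; pathwise $O(\log T)$ regret | i.i.d., no ties |
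| Robertson et al. (2025) | any | a.s. convergence | i.i.d. |
| Lattimore (2026) | $O(1/\log T)$, gap dependent | regret $O(K\log K\log T/\eta)$ | i.i.d. |
| Jia & Ouyang (2026) | $O(1/K)$, gap dependent | regret $O(\log T)$ | i.i.d. |
| **This paper** | **any** | **a.s. convergence; last iterate $\tilde O(1/t)$** | **corruption $O(t^\gamma)$, $\gamma<\alpha^*$** |
| **This paper** | $<\Delta/(4K)$ | **last iterate $O((1+C^{K-1})/t)$; tight regret $O(\log T+C^{K-1})$** | **total corruption $C$** |

*Table 1. Results for rewards of unit range. Here $\Delta_{\min}$ is the smallest difference between two means. Our rates are shown for a unique optimal action; convergence holds with arbitrary ties.*

Later work has weakened the other assumptions. Mei et al. (2024) allowed any constant learning rate, and Robertson et al. (2025) allowed ties. Baudry et al. (2025) pointed out a gap in the original rate argument. They also found a learning rate threshold for two actions, and showed that logarithmic regret in general requires $\eta$ to scale as $1/K$. Lattimore (2026) gave an explicit regret bound for a horizon-dependent learning rate. Jia & Ouyang (2026) obtained logarithmic regret with a horizon-free one, in both continuous and discrete time.

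These results leave two things open. **First**, they concern stationary, uncorrupted rewards. **Second**, the later finite-time bounds control cumulative regret, which does not by itself give an $O(1/t)$ rate for the last iterate.

Our corruption model is due to Lykouris et al. (2018). Specially designed algorithms pay an additive price linear in $C$ (Gupta et al., 2019). The closest result for policy gradient is by Liu et al. (2025), who prove a linear price for SAMBA, a method that updates probabilities directly. The softmax update turns out to behave differently. Our contributions are the following.

- We prove a last-iterate tail bound for every constant learning rate, with ties and adaptive corruption. Both main conclusions of Mei et al. (2023) follow as the special case $C=0$.
- We show that the time needed to recover from corruption $C$ is of order $C^{K-1}$. Over horizon $T$, the critical budget is $T^{1/(K-1)}$ for all $\eta\le\Delta/4$. For $K=2$ we determine the critical exponent for every $\eta$.

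Section 2 gives the setting. Sections 3 and 4 develop the analysis, and Section 5 states the main results. Section 6 treats baselines and dependent rewards. All proofs are in the appendix.

## 2 Gradient Bandit Algorithms with Corrupted Rewards

There are $K\ge2$ actions. Reward vectors $R_t\in[-1,1]^K$ are i.i.d. with mean $r$, and $R_t$ is independent of the history $\mathcal F_t$ before round $t$. A general range $R_{\max}$ reduces to this case by dividing rewards by $R_{\max}$ and multiplying $\eta$ by it.

**Algorithm 1 (Gradient bandit algorithm under corruption).** Fix $\theta_1\in\mathbb R^K$ and $\eta>0$. For $t\ge1$:

1. The adversary sees $\mathcal F_t$ and $R_t$, and chooses $\tilde R_t\in[-1,1]^K$.
2. The learner draws $a_t\sim\pi_t:=\mathrm{softmax}(\theta_t)$, independently of $(R_t,\tilde R_t)$ given $\mathcal F_t$.
3. For every $a$, it sets $\theta_{t+1}(a)=\theta_t(a)+\eta\,(\mathbb I\{a_t=a\}-\pi_t(a))\,\tilde R_t(a_t)$.

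The adversary has a deterministic nondecreasing *budget* $(C_t)$, unknown to the learner:
$$\sum_{s\le t}\|\tilde R_s-R_s\|_\infty\le C_t\quad\text{almost surely}.$$
We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\chi_t=\mathbb E_t\|\tilde R_t-R_t\|_\infty$.

Assume that $r$ is not constant. Let $\mathcal A^*$ be the set of optimal actions, $k=|\mathcal A^*|$, and $r^*$ their mean. Let $r'$ be the largest sub-optimal mean and $\Delta=r^*-r'$. The sub-optimality of the current policy is $\delta_t=r^*-\pi_t^\top r$.

Reward noise enters through a Cramér–Lundberg exponent. Define
$$\psi(u)=\max_{a\in\mathcal A^*}\mathbb E\,e^{-uR_1(a)}-1+ur',\qquad u^*=\sup\{u>0:\psi(u)<0\}.$$
Since $e^v\le1+v+v^2$ for $|v|\le1$, we have $\psi(\Delta/2)\le-\Delta^2/4$. Hence $u^*\in(\Delta/2,\infty]$, and by convexity $\psi<0$ on $(0,u^*)$. The *corruption exponent* is
$$\alpha^*=\min\Big\{\frac1{K-1},\ \frac{u^*}{K\eta}\Big\}.$$
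Call $\alpha>0$ *admissible* if $\alpha\le1/(K-1)$ and $\alpha<u^*/(K\eta)$. Every $\alpha\in(0,\alpha^*)$ is admissible. If $\eta\le\Delta/4$, then $\alpha^*=1/(K-1)$ is itself admissible.

Throughout, $A$, $c>0$ and the constants in $O(\cdot)$ may change between lines. They may depend on $K$, the reward law, $\eta$, $\theta_1$ and the chosen exponents. They never depend on time, the budget or the adversary.

## 3 Preliminary Analysis: Depth and Clock

The argument of Mei et al. (2023) makes $\pi_t^\top r$ a sub-martingale. Corruption destroys this property, so we work with the logits.

The update preserves $\sum_a\theta_t(a)$, which we normalize to zero. Define the *depth* of an action and the *clock increment* by
$$x_t(a)=e^{-\theta_t(a)},\qquad w_t=\frac1{\sum_a e^{\theta_t(a)}}=\pi_t(a)\,x_t(a).$$
Then $\prod_ax_t(a)=1$. We also use the largest depth, the optimal mass, and the joint depth of the optimal actions:
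$$M_t=\max_ax_t(a),\qquad m_t=\sum_{a\in\mathcal A^*}\pi_t(a),\qquad X_t=\frac{w_t}{m_t}.$$

Lattimore (2026) and Jia & Ouyang (2026) combine the conservation law with an upper bound on the drift of $e^{-\theta_t(a)}$. They also use the optimal logits as a potential. We borrow both devices. Our main task is to bound the sub-optimal depths from *below*.

**Lemma 3.1 (Geometry).** At every time, the following hold.

(a) $M^{-(K-1)}/K\le w\le\min\{M^{-1/(K-1)},1/2\}$ and $w\le X\le M$.

(b) If $\pi(a)<1/K$, then $x(a)w\ge M^{-(K-2)}/K$. If $m<1/K$, then $Xw\ge M^{-(K-2)}/K^2$.

(c) If $x(b)\ge\ell$ for all $b\notin\mathcal A^*$, then $\delta\le2K\ell^{-K/k}$.

(d) Let $0<\lambda\le K/(K-1)$ and $\mu=\min\{\lambda,1\}$. Then $x(a)^{\lambda-1}w\le1$ and $X^{\lambda-1}w\le1$. If also $M\ge L\ge1$, then $w\le L^{1-\lambda}$ and $X^{\mu-1}w\le L^{\mu-\lambda}$.

**Intuition.** Depths move at speed about $w$. By (a), pushing the optimal action to depth $L$ costs about $C=L^{K/(K-1)}$ corrupted rounds. The second-best action then takes over and pushes the remaining actions to depth $L$ at no cost to the adversary. The speed falls to $L^{-(K-1)}$, so recovery takes $L^K=C^{K-1}$ rounds.

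## 4 New Analysis: Indecision Counts as Corruption

Fix an admissible $\alpha$ and put
$$\lambda=K\alpha,\qquad\mu=\min\{\lambda,1\},\qquad p=\frac{\Delta}{2\eta},\qquad\bar q=\max\{p,\lambda\}.$$
All four numbers are below $u^*/\eta$, and $\lambda\le K/(K-1)\le2$. For an adapted process $f$, write $\mathsf Df_t=\mathbb E_t[f_{t+1}]-f_t$. We drop the time index when it is clear.

### 4.1 Drift When the Policy Has Decided

Given $\varepsilon>0$, call a round *bad* if $m\le\varepsilon$, *good* if $m\ge1-\varepsilon$, and *mixed* otherwise.

**Lemma 4.1 (One-step drift).** Each logit changes by at most $\eta$ per round. For all sufficiently small $\varepsilon$:

(i) $|\mathsf Dx(a)^q|\le A_q\,x(a)^{q-1}w$ for every action $a$ and real $q$.

(ii) In a bad round, $\mathsf DX^q\le X^{q-1}w\,(-c+A\chi)$ for $q\in\{\mu,\lambda,\bar q\}$.

(iii) In a good round, every $b\notin\mathcal A^*$ satisfies $\mathsf Dx(b)\ge w(c-A\chi)$ and $\mathsf Dx(b)^{-p}\le A\,x(b)^{-p-1}w\chi$.

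(iv) $\mathsf D\sum_{a\in\mathcal A^*}\theta(a)\ge c\,m(1-m)-A\chi$.

### 4.2 Charging Mixed Rounds to the Adversary

With a large learning rate, (ii) and (iii) need not hold in mixed rounds. However, (iv) will show that only about $C_T+\log T$ rounds up to time $T$ are mixed. We therefore treat them as corrupted.

Fix $\varepsilon$ as in Lemma 4.1, with $\varepsilon<1/K$ and $\varepsilon e^{2\eta}<1/2$. Define
$$J_t=\mathbb I\{t\text{ is bad}\},\qquad\kappa_t=\chi_t+\mathbb I\{t\text{ is mixed}\},\qquad G_t=X_t\,\mathbb I\{m_t\le1/2\}.$$
The indicator in $G$ switches only in mixed rounds. It also hides the competition among tied optimal actions.

**Lemma 4.2 (Global drift).** In every round, for $b\notin\mathcal A^*$ and $q\in\{\mu,\lambda,\bar q\}$,
$$\mathsf Dx(b)^{-p}\le A\,x(b)^{-p-1}w\,(J+\kappa),\tag{1}$$
$$\mathsf DG^q\le X^{q-1}w\,(-cJ+A\kappa).\tag{2}$$
There is also a constant $A_1>0$ such that, for every $L>0$, the process $Y^L=x(b)-A_1L^{1-\mu}G^\mu$ satisfies
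$$\mathsf DY^L\ge cw-A\,L^{1-\mu}X^{\mu-1}w\,\kappa\qquad\text{whenever }X\le L.\tag{3}$$

Apart from the charge $\kappa$, inequality (3) gives progress in every round. Either $b$ sinks or the optimal actions rise.

## 5 New Global Convergence Results

Our upper bounds all follow from one finite-time estimate.

**Theorem 5.1 (Last-iterate tail bound).** Let $\eta>0$ be arbitrary, let $\alpha$ be admissible, and let $0<\rho<\Delta/(2K\eta)$. There is a constant $A$ such that, for every adversary and every $t\ge1$, with $B=C_{2t}+\log(2et)$,
$$\Pr\Big(\max_{t\le s\le2t}\delta_s>2K\,(\xi/t)^{1/k}\Big)\le A\,\xi^{-\rho}\qquad\text{for all }1\le\xi\le\big(t/B^{1/\alpha}\big)^{1/2}.$$

The proof first bounds the total charge $\sum\kappa$ and the depth $X$. It then shows that some action reaches a depth close to $t^{1/K}$. This slows the clock, so the remaining budget has little effect, and all sub-optimal actions sink. Finally, (1) keeps them down.

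### 5.1 Asymptotic Global Convergence

**Theorem 5.2 (Almost sure convergence).** Let $\eta>0$ be arbitrary and suppose $C_t=O(t^\gamma)$ with $\gamma<\alpha^*$. Then $m_t\to1$ almost surely. Moreover, for every $\nu>2K\eta/\Delta$, almost surely for all large $t$,
$$\delta_t\le A\Big(\frac{\log^\nu t}{t}\Big)^{1/k}.$$

With $C_t=0$, this contains the almost sure convergence theorems for bandits of Mei et al. (2023, 2024) and Robertson et al. (2025), and adds a rate for the last iterate.

### 5.2 Convergence Rate

**Theorem 5.3 (Convergence rate and regret).** Suppose the optimal action is unique and $\eta<\Delta/(4K)$. For every adversary, $t\ge1$ and $T\ge2$,
$$\mathbb E\,\delta_t\le\frac{A\,(1+C_t^{K-1})}{t},\qquad\mathbb E\sum_{t=1}^T\delta_t\le A\big(\log T+\min\{T,C_T^{K-1}\}\big).$$

The learning rate of Mei et al. (2023) is at most $\Delta/(20K^{3/2})$, so it is covered. The proof needs no moment assumption on $\inf_t\pi_t(a^*)$. When $C_T=0$, logarithmic regret for learning rates of this order is already known, with explicit constants (Jia & Ouyang, 2026).

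### 5.3 Matching Lower Bounds

**Theorem 5.4 (Lower bounds).** Let $\theta_1=0$ and $\eta>0$. Suppose $r(1)>r(2)$, and $r(2)>r(b)$ for all $b\ge3$.

(a) For each $\beta\in(0,1)$ there is $c>0$ with the following property. For all large $C$, an oblivious adversary with total budget $C$ ensures
$$\Pr\big(\pi_t(1)\le1/2\text{ for all }t\le c\,C^{K-1}\big)\ge1-\beta.$$

(b) Under any adversary, including none, $\mathbb E\,\delta_t\ge c/t$.

(c) If $K=2$ and $u^*/(2\eta)<\gamma<1$, an adversary can keep $\pi_t(1)\le1/2$ forever, with expected corruption $O(T^\gamma)$ in the first $T$ rounds.

On every such instance, and for the learning rates of Theorem 5.3, the worst-case regret under total budget $C$ is therefore
$$\Theta\big(\log T+\min\{T,C^{K-1}\}\big).$$

**Corollary 5.5 (Critical budget).** Give the adversary total budget $T^\gamma$ over $T$ rounds.

- If $\gamma<\alpha^*$, then $\mathbb E\,\delta_T\to0$ uniformly over adversaries.
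- In the setting of Theorem 5.4, suppose $K=2$ or $\eta\le(1-1/K)u^*$. If $\gamma>\alpha^*$, then for all large $T$ some adversary forces $\mathbb E\,\delta_t\ge\Delta/4$ for every $t\le T$.

The condition $\eta\le(1-1/K)u^*$ holds whenever $\eta\le\Delta/4$.

## 6 The Effect of Baselines and Dependent Rewards

The upper bounds use the reward law only through Lemma 4.1. For small learning rates, this lets us drop independence and stationarity too.

Let $R_t\in[-1,1]^K$ have an arbitrary conditional law given $\mathcal F_t$. Suppose there are an action $a^*$, an integer $n\ge1$ and $\Delta>0$ such that
$$\mathbb E_t\sum_{s=t}^{t+n-1}\big(R_s(a^*)-R_s(b)\big)\ge n\Delta\qquad\text{for all }t\text{ and all }b\ne a^*.\tag{4}$$
For $n=1$ this is a fixed-gap model with drifting means, as in Wei & Luo (2018). For large $n$ it covers rewards driven by an exogenous, irreducible, possibly periodic finite Markov chain with a unique best stationary mean. Tarrès & Vandekerkhove (2012) studied ergodic rewards for a different, two-armed algorithm.

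**Theorem 6.1.** Assume (4) and $\eta\le\Delta/(20nK)$, and put $\delta_t=1-\pi_t(a^*)$. Then both bounds of Theorem 5.3 hold. If $C_t=O(t^\gamma)$ with $\gamma<1/(K-1)$, then almost surely $\delta_t=O(t^{-1}\log^\nu t)$ for every $\nu>1/4$.

Subtracting an $\mathcal F_t$-measurable baseline $\bar R_t\in[-1,1]$ amounts to running Algorithm 1 with rewards $(R_t-\bar R_t\mathbf 1)/2$ and learning rate $2\eta$. The baseline cancels in (4). So Theorem 6.1 covers every such baseline when $\eta\le\Delta/(80nK)$, including the running average of the corrupted rewards.

## 7 Conclusions

The unmodified gradient bandit algorithm withstands polynomial corruption at every constant learning rate. For small learning rates, the exact price of corruption is $C^{K-1}$.

Three questions remain. We do not claim that $\alpha^*$ is sharp when $K\ge3$ and $\eta>(1-1/K)u^*$, or when the best or second-best mean is tied. Our attack for $K\ge3$ spends its budget at the start, so a gradually released budget may allow a larger exponent in Theorem 5.2. Finally, we have not optimized the constants, which may be exponential in $K$ or worse.

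## A Proofs for Algorithm 1

We use two standard martingale tools, Lemmas C.1 and C.2, which are proved in Appendix C.

### A.1 Proof of Lemma 3.1

Let $x_{\min}=\min_ax(a)$. By definition, $x_{\min}/K\le w\le x_{\min}$. Likewise,
$$\tfrac1K\min_{a\in\mathcal A^*}x(a)\le X\le\min_{a\in\mathcal A^*}x(a).$$

(a) The product constraint gives $x_{\min}M^{K-1}\ge1\ge x_{\min}^{K-1}M$. The AM–GM inequality gives $w\le1/K$. Also $w=mX\le X$.

(b) If $\pi(a)<1/K$, another action attains $x_{\min}$, so $x(a)\,x_{\min}M^{K-2}\ge1$. For the second claim, apply the first to the optimal action of least depth.

(c) The product of the optimal depths is at most $\ell^{-(K-k)}$. Hence $w\le\ell^{-(K-k)/k}$ and $\pi(b)=w/x(b)\le\ell^{-K/k}$ for every $b\notin\mathcal A^*$.

(d) Let $v\in\{x(a),X\}$, so that $w\le v\le M$. If $v\le1$, then $v^{\lambda-1}w\le v^\lambda\le1$. If $v>1$, then $v^{\lambda-1}\le M^{1/(K-1)}\le1/w$. If $M\ge L\ge1$, then $w\le L^{-1/(K-1)}\le L^{1-\lambda}$. The final claim is $X^{\lambda-1}w\le1$ when $\lambda\le1$, and $w\le L^{1-\lambda}$ when $\lambda>1$. ∎

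### A.2 Proof of Lemma 4.1

The bound on the logit increments is immediate. Fix $a$ and $q$, and write $u=q\eta$, $I=\mathbb I\{a_t=a\}$ and $\tilde R=\tilde R_t(a_t)$. Then
$$\frac{x_{t+1}(a)^q}{x_t(a)^q}=e^{-u\tilde RI}\,e^{u\tilde R\pi(a)}=e^{-u\tilde RI}+u\tilde R\,\pi(a)+O\big(\pi(a)I+\pi(a)^2\big).$$
By the conditional independence of $a_t$,
$$\mathbb E_te^{-u\tilde RI}=1+\pi(a)\big(\mathbb Ee^{-uR_1(a)}-1+O(\chi)\big),\qquad\mathbb E_t\tilde R=\pi^\top r+O(\chi).$$
Since $x(a)\pi(a)=w$, we obtain
$$\mathsf Dx(a)^q=x(a)^{q-1}w\,\Big[\mathbb Ee^{-q\eta R_1(a)}-1+q\eta\,\pi^\top r+O(\pi(a)+\chi)\Big].\tag{5}$$

(i) The bracket in (5) is bounded.

(ii) In a bad round, $\pi^\top r\le r'+2\varepsilon$. For $a\in\mathcal A^*$ the bracket is thus at most $\psi(q\eta)+O(\varepsilon+\chi)$. Since $\psi(q\eta)<0$, this is at most $-c+A\chi$ for small $\varepsilon$. With weights $v_a=\pi(a)/m$, Jensen's inequality gives
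$$\Big(\frac{X_{t+1}}{X_t}\Big)^q=\Big(\sum_{a\in\mathcal A^*}v_a\frac{x_t(a)}{x_{t+1}(a)}\Big)^{-q}\le\sum_{a\in\mathcal A^*}v_a\Big(\frac{x_{t+1}(a)}{x_t(a)}\Big)^q.$$
Take expectations, and use $\sum_{a\in\mathcal A^*}v_a\pi(a)\in[m/K,m]$ and $Xm=w$.

(iii) In a good round, $\pi(b)\le\varepsilon$ and $\pi^\top r-r(b)\ge\Delta-2\varepsilon$. For $q=1$, the inequality $e^v\ge1+v$ bounds the bracket below by $\eta\Delta-O(\varepsilon+\chi)$. For $q=-p$ we have $p\eta=\Delta/2\le1$, and $e^v\le1+v+v^2$ bounds it above by $-\Delta^2/4+O(\varepsilon+\chi)$.

(iv) The drift is at least $\eta(m\delta-2\chi)$, and $\delta\ge\Delta(1-m)$. ∎

### A.3 Proof of Lemma 4.2

Use Lemma 4.1(iii) in good rounds and Lemma 4.1(i) in the others. This gives (1), and also
$$\mathsf Dx(b)\ge w\,(c-AJ-A\kappa).\tag{6}$$

For (2), consider the three kinds of round.

- In a bad round, $G_t=X_t$ and $G_{t+1}\le X_{t+1}$, so Lemma 4.1(ii) applies.
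- In a good round, $1-m_{t+1}\le e^{2\eta}\varepsilon<1/2$, so $G_t=G_{t+1}=0$.
- In a mixed round, $\kappa_t\ge1$ and $G_{t+1}^q\le e^{q\eta}X_t^q\le e^{q\eta}X_t^{q-1}w_t/\varepsilon$.

For (3), combine (6) with (2) at $q=\mu$. Since $(L/X)^{1-\mu}\ge1$, a large enough $A_1$ cancels the term $-AwJ$. ∎

### A.4 Proof of Theorem 5.1

**Scales.** Put $T=2t$, $y=\xi^{1/K}$ and $\ell=t^{1/K}/y$. The condition on $\xi$ says that $B^{1/\lambda}\le\ell/y$. In particular $y\le t$. By Lemma 3.1(c), it suffices to show that, with probability $1-O(y^{-K\rho})$,
$$x_s(b)>\ell\qquad\text{for all }b\notin\mathcal A^*\text{ and }t\le s\le T.\tag{7}$$

Since $K\rho<p$, we can fix $\omega>0$ with $p\,(1-(4+1/\lambda)\omega)\ge K\rho$. Define
$$z=y^\omega,\qquad L_j=t^{1/K}z^{-j}\ \ (j=1,\dots,4),\qquad h=\ell/z,\qquad H=(zB)^{1/\lambda}.$$
By enlarging $A$, we may assume that $y$, and hence $z$, exceeds any fixed constant. Then
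$$1\le M_1\le H<h<\ell<L_4<L_3<L_2<L_1.$$

Call an event *rare* if its probability is $O(y^{-K\rho})$. Let $N=\lceil p/\omega\rceil$. Each of
$$e^{-cz},\qquad z^{-N},\qquad T^{-p},\qquad(H/h)^p,\qquad(\ell/L_4)^p$$
is $O(y^{-K\rho})$, because $H/h\le z^{1+1/\lambda}/y$ and $\ell/L_4=z^4/y$. We will use repeatedly that $x(a)$, $X$ and $M$ change by a factor of at most $e^\eta$ per round.

**Step 0: the total charge and the optimal depth are small.** Let $\zeta_0=T\wedge\min\{s:M_s\ge T^{p+1}\}$. By Lemma 4.1(i), $x_s(a)+A(T-s)$ is a nonnegative super-martingale for $s\le T$. The maximal inequality gives $\Pr(\zeta_0<T)=O(T^{-p})$.

The budget implies $\mathbb E_s\sum_{j=s}^T\chi_j\le C_T$. Apply Lemma C.1 twice on $[1,\zeta_0)$.

- Take $U=0$ and $d=g=\chi$.
- Take $U=\sum_{a\in\mathcal A^*}\theta(a)$, $d=c\,\mathbb I\{\text{mixed}\}$ and $g=A\chi$. The drift condition is Lemma 4.1(iv), and $|U|\le K\log M=O(\log T)$.

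Together these give $\Pr(\sum_{s<\zeta_0}\kappa_s>zB)=O(e^{-cz})$. So the stopping time
$$\zeta_1=\zeta_0\wedge\min\Big\{s:\sum_{j\le s}\kappa_j>H^\lambda\Big\}$$
equals $T$ outside a rare event.

If $m>1/2$, then $X<2w\le1$. Hence $X\le\max\{G,1\}$ always. For $V=H^{\bar q}+G^{\bar q}$, inequality (2) and Lemma 3.1(d) give
$$\mathsf DV\le AX^{\bar q-\lambda}\kappa\le AV\kappa/H^\lambda.$$
Since $V_1\le2H^{\bar q}$, Lemma C.2 gives $\Pr(\max_{s\le\zeta_1}G_s\ge h)=O((H/h)^{\bar q})$.

Let $\zeta=\zeta_1\wedge\min\{s:X_s>h\}$. Then $\{\zeta<T\}$ is rare, and on every sample path
$$\sum_{s<\zeta}\kappa_s\le H^\lambda,\qquad X_s\le h\quad\text{for }s<\zeta.\tag{8}$$

**Step 1: some action becomes deep.** Let $\sigma=\zeta\wedge\min\{s:M_s\ge L_2\}$ and fix $b\notin\mathcal A^*$. We construct a process $U$ with $|U|=O(L_2^\lambda)$ on $[1,\sigma]$ and
$$\mathsf DU\ge c\,L_2^{\lambda-K}-A\kappa\qquad\text{on }[1,\sigma).\tag{9}$$

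If $\lambda\le1$, take $U=L_2^{\lambda-1}Y^{L_2}$. Then (9) follows from (3) and Lemma 3.1(a,d).

If $\lambda>1$, then $\mu=1$ and $Y=Y^{L_2}=x(b)-A_1G$. Take $U=Y_+^\lambda-G^\lambda$. By convexity, $\mathsf DY_+^\lambda\ge\lambda Y_+^{\lambda-1}\mathsf DY$. Using (2), (3), $Y_+\le x(b)$ and Lemma 3.1(d), we get
$$\mathsf DU\ge c\,w\big(Y_+^{\lambda-1}+JX^{\lambda-1}\big)-A\kappa.$$
This implies (9) in each kind of round.

- In a good round, $Y=x(b)$ and $\pi(b)<1/K$. Since $\lambda\le2$, Lemma 3.1(b) gives $x(b)^{\lambda-2}\cdot x(b)w\ge L_2^{\lambda-K}/K$.
- In a bad round, the same argument gives $X^{\lambda-1}w\ge L_2^{\lambda-K}/K^2$.
- In a mixed round, $\kappa\ge1\ge L_2^{\lambda-K}$, so it suffices to enlarge $A$.

By (8), (9) and Lemma C.1, with probability $1-O(e^{-cz})$,
$$\sigma-1\le zL_2^K\le t/z.\tag{10}$$

**Step 2: every sub-optimal action becomes deep.** On $\{\sigma<\zeta\}$ we have $L_2\le M_\sigma\le e^\eta L_2$. Let $a_0$ attain $M_\sigma$. Let $\tau$ be the first $s\ge\sigma$ at which one of the following holds:
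$$s=\zeta,\qquad\sum_{\sigma\le j<s}w_j\ge L_3,\qquad x_s(a_0)\le L_3,\qquad M_s\ge L_1.$$
Then $\sum_{[\sigma,\tau)}w\le2L_3$.

Consider $V=x(a_0)^{-N}$ and, for each action $a$, $V=L_2^N+x(a)^N$. By Lemma 4.1(i), each satisfies $\mathsf DV\le AVw/L_3$ on $[\sigma,\tau)$. Lemma C.2 shows that, on $\{\sigma<\zeta\}$, the third or fourth condition holds at $\tau$ with probability $O(z^{-N})$.

By Lemma 3.1(a),
$$\tau-\sigma\le2KL_3L_1^{K-1}\le2Kt/z.$$
Together with (10), this shows that outside a rare event
$$\tau\le t<\zeta=T\qquad\text{and}\qquad\sum_{[\sigma,\tau)}w\ge L_3=zL_4.\tag{11}$$

For $b\notin\mathcal A^*$, let $\tau_b=\tau\wedge\min\{s\ge\sigma:x_s(b)\ge L_4\}$. On $[\sigma,\tau_b)$ we have $X\le L_4\le M$. So (3) and Lemma 3.1(d) give
$$\mathsf DY^{L_4}\ge cw-AL_4^{1-\lambda}\kappa.$$
If $\sigma<\tau_b$, then $|Y^{L_4}|=O(L_4)$ on $[\sigma,\tau_b]$. Also $L_4^{1-\lambda}\sum_{s<\zeta}\kappa_s\le L_4$ by (8). Lemma C.1 yields
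$$\Pr\Big(\sum_{[\sigma,\tau_b)}w\ge zL_4\Big)=O(e^{-cz}).$$
Comparing with (11), we have $\tau_b<\tau\le t$ outside a rare event. Thus every sub-optimal action reaches depth $L_4$ before time $t$.

**Step 3: deep sub-optimal actions stay deep.** Fix $b\notin\mathcal A^*$ and set
$$\sigma_b=\zeta\wedge\min\{s:x_s(b)\ge L_4\},\qquad\nu_b=\zeta\wedge\min\{s\ge\sigma_b:x_s(b)\le\ell\}.$$
On $[\sigma_b,\nu_b)$ we have $X\le h<\ell<M$. Lemma 3.1(d) and (8) give
$$\sum_{[\sigma_b,\nu_b)}w\kappa\le\ell^{1-\lambda}H^\lambda\le\ell.$$

On this interval, $U=-h^{1-\mu}G^\mu$ is $O(h)$. By (2) and Lemma 3.1(d), it satisfies $\mathsf DU\ge cwJ-Ah^{1-\lambda}\kappa$. By (8) and Lemma C.1, the event $\sum_{[\sigma_b,\nu_b)}wJ>zh=\ell$ is rare. Hence the stopping time
$$\nu_b'=\nu_b\wedge\min\Big\{s\ge\sigma_b:\sum_{\sigma_b\le j\le s}w_jJ_j>\ell\Big\}$$
equals $\nu_b$ outside a rare event.

On $[\sigma_b,\nu_b')$, inequality (1) gives $\mathsf Dx(b)^{-p}\le g\,x(b)^{-p}$, where $g=Aw(J+\kappa)/\ell$ and $\sum g\le2A$. By Lemma C.2,
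$$\Pr\big(\sigma_b<\nu_b',\ x_{\nu_b'}(b)\le\ell\big)=O\big((\ell/L_4)^p\big).$$

Outside a rare event we therefore have $\sigma_b\le t$, $\nu_b=\zeta=T$ and $x_T(b)>\ell$. A union bound over $b$ proves (7). ∎

### A.5 Proofs of Theorems 5.2 and 5.3

*Theorem 5.2.* Choose a positive $\alpha\in(\gamma,\alpha^*)$ and $\rho\in(1/\nu,\Delta/(2K\eta))$. Take $t=2^j$ and $\xi=j^\nu$. Since $t/B^{1/\alpha}$ grows at least as a positive power of $t$, Theorem 5.1 applies for all large $j$. The failure probabilities $Aj^{-\nu\rho}$ are summable, and the Borel–Cantelli lemma gives the rate. Finally, $1-m_t\le\delta_t/\Delta$. ∎

*Theorem 5.3.* Here $\alpha=1/(K-1)$ is admissible, and we can take $\rho>2$. Stopping the adversary after round $t$ does not change $\delta_t$, so we may use $B=C_t+\log(2et)$.

Let $\xi_0=(t/B^{K-1})^{1/2}$. If $\xi_0\ge1$, integrating the tail bound and using $\delta_t\le2$ gives
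$$\mathbb E\,\delta_t\le\frac{2K}{t}\Big(1+A\int_1^{\xi_0}\xi^{-\rho}\,d\xi\Big)+2A\xi_0^{-\rho}.$$
If $\xi_0<1$, we use $\delta_t\le2$ directly. Since $\rho/2>1$, we have $(\log^{K-1}(2et)/t)^{\rho/2}=O(1/t)$. In both cases,
$$\mathbb E\,\delta_t\le\frac At+A\min\Big\{1,\big(C_t^{K-1}/t\big)^{\rho/2}\Big\}.$$
The minimum is at most $C_t^{K-1}/t$. Its sum over $t\le T$ is $O(\min\{T,C_T^{K-1}\})$, again because $\rho/2>1$. ∎

### A.6 Proof of Theorem 5.4

**Part (a).** Let $n=\lfloor C/4\rfloor$. The adversary plays $\tilde R=(-1,0,\dots,0)$ for $n$ rounds, then $\tilde R=(0,1,0,\dots,0)$ for $n_0$ rounds, and then stops. The constant $n_0$ is chosen below. For large $C$, the cost is at most $2(n+n_0)\le C$.

Apply the proof of Lemma 4.1(iii) with action 2 in place of $\mathcal A^*$. It gives $\varepsilon\in(0,1/2)$ and $p',c>0$ such that, in uncorrupted rounds with $\pi(2)\ge1-\varepsilon$,
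$$\mathsf Dx(b)\ge cw,\qquad\mathsf Dx(b)^{-p'}\le0\qquad\text{for all }b\ge3.\tag{12}$$
This is vacuous when $K=2$. Let $z>2$ be a large constant, to be chosen in terms of $\beta$.

*First stage.* Only pulls of action 1 change $\theta$. The other logits stay equal and $x(1)\ge1$, so
$$\pi(1)=\frac1{1+(K-1)\,x(1)^{K/(K-1)}}\in\Big[\tfrac1Kx(1)^{-K/(K-1)},\ \tfrac12\Big].$$
Each pull multiplies $x(1)$ by at least $e^{\eta/2}$. Summing a geometric series, the expected time to reach a depth $L\ge1$ is $O(L^{K/(K-1)})$. By Markov's inequality, the stage ends with $x(1)\ge c_\beta\,n^{(K-1)/K}$ with probability at least $1-\beta/3$.

*Second stage.* Only pulls of action 2 change $\theta$. Both $x(1)$ and $\pi(2)$ are nondecreasing, and $\pi(2)\ge1/K$. Each pull raises the log-odds of action 2 by at least $\eta(1-\pi(2))$. Hence there is $n_0$, independent of $C$, such that with probability at least $1-\beta/3$ the stage ends with
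$$\frac{1-\pi(2)}{\pi(2)}\le\varepsilon z^{-K}.\tag{13}$$
Throughout both stages $\theta(1)\le\theta(2)$, so $\pi(1)\le1/2$.

*After the attack.* Let $\sigma=n+n_0+1$. Condition on $\mathcal F_\sigma$, on the event that both stages succeeded. Put $L=x_\sigma(1)$, which exceeds $z^3$ for large $C$. For $b\ge3$, let $\tau_b=\min\{s\ge\sigma:x_s(b)\ge L/z^2\}$.

Say that a *failure* occurs at time $s$ if either

- $x_s(a)<x_\sigma(a)/z$ for some $a\ne2$, or
- $s\ge\tau_b$ and $x_s(b)<L/z^3$ for some $b\ge3$.

Let $\zeta$ be the first $s\ge\sigma$ at which a failure occurs or $\sum_{[\sigma,s)}w\ge L/z$.

For $a\ne2$, the product constraint gives
$$\frac{\pi(a)}{\pi(2)}=\Big(x(a)\prod_{a'\ne2}x(a')\Big)^{-1}.$$
On $[\sigma,\zeta)$ this is at most $z^K$ times its value at $\sigma$. By (13), $\pi(2)\ge1-\varepsilon$ on this interval. In particular (12) holds and $\pi(1)\le1/2$.

Apply Lemma C.2 up to time $\zeta$ to $x(b)^{-p'}$, starting once at $\sigma$ and once at $\tau_b\wedge\zeta$. Apply it also to $x(1)^{-1}$, for which Lemma 4.1(i) allows $g=Azw/L$ with $\sum g\le2A$. It follows that a failure occurs at $\zeta$ with probability $O(z^{-p'}+z^{-1})$.

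Next, apply Lemma C.1 with $U=x(b)=O(L/z^2)$, $d=cw$ and $g=0$. It gives
$$\Pr\Big(\sum_{[\sigma,\tau_b\wedge\zeta)}w\ge\frac L{2z}\Big)=O(e^{-cz}).$$
The implied constants do not depend on $z$, $n_0$ or $C$. Choose $z$ so that these exceptional events have total probability at most $\beta/3$.

Outside them, either $\zeta=\infty$, or the clock advances by at least $L/(2z)$ between $\max\{\sigma,\tau_3,\dots,\tau_K\}$ and $\zeta$. During that period every action other than 2 has depth at least $L/z^3$, so $w\le x(2)\le(z^3/L)^{K-1}$. Hence
$$\zeta\ge\frac L{2z}\Big(\frac L{z^3}\Big)^{K-1}\ge c\,C^{K-1},$$
which proves (a).

**Part (b).** Let $Q=m/(1-m)$. One update changes $\log Q$ by at most $\|\theta_{t+1}-\theta_t\|_1\le2\eta(1-\pi_t(a_t))$. Moreover, $\mathbb E_t[1-\pi_t(a_t)]\le1-m^2\le2(1-m)$. Therefore $\mathsf DQ\le AQ(1-m)\le A$, and $\mathbb EQ_t\le At$. Since $\delta_t\ge\Delta/(1+Q_t)$, Jensen's inequality gives the claim.

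**Part (c).** Put $q=2\gamma$. Since $q\eta>u^*$, convexity gives $\psi(q\eta)>0$. Also $\pi^\top r\ge r'$ when $K=2$. By (5), there is $\varepsilon<e^{-2\eta}/2$ such that $\mathsf Dx(1)^q\ge0$ in uncorrupted rounds with $\pi(1)\le\varepsilon$.

The adversary plays $\tilde R=(-1,1)$ whenever $\pi(1)>\varepsilon$, and otherwise does nothing. Each corrupted round lowers $\theta(1)$ by at least $\eta\min\{\pi(1),1-\pi(1)\}$. Each uncorrupted round ends with $\pi(1)\le e^{2\eta}\varepsilon$. By induction, $\pi(1)\le1/2$ and $x(1)\ge1$ at all times.

Each corrupted round thus increases $x(1)^q$ by at least $e^{q\eta\varepsilon}-1$. So the expected number of corrupted rounds up to $T$ is $O(\mathbb E\,x_{T+1}(1)^q)$. Since $w\le x(2)=1/x(1)$, Lemma 4.1(i) gives $\mathsf Dx(1)^2\le A$. Jensen's inequality then gives $\mathbb E\,x_{T+1}(1)^q=O(T^\gamma)$. ∎

### A.7 Proof of Corollary 5.5

If $\gamma<\alpha^*$, stop the adversary after round $T$. Apply Theorem 5.1 with $t=T$, $\xi=\log T$ and a positive $\alpha\in(\gamma,\alpha^*)$.

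If $\gamma>1/(K-1)$, apply Theorem 5.4(a) with $\beta=1/2$.

The remaining case is $K=2$ and $\alpha^*<\gamma\le1$. Run the adversary of Theorem 5.4(c) with an exponent $\gamma'\in(\alpha^*,\gamma)$, and stop it before it exceeds the budget. By Markov's inequality, it is stopped by time $T$ with probability $O(T^{\gamma'-\gamma})$. ∎

## B Proofs for Baselines and Dependent Rewards

*Proof of Theorem 6.1.* Observe the process every $n$ rounds. We verify Lemma 4.1 for this sampled process with $\mathcal A^*=\{a^*\}$, with $\eta'=n\eta$ in place of $\eta$, and with $\lambda=K/(K-1)$ and $p=4K$. The assumption on $\eta$ gives
$$\eta'\le\Delta/40\le1/20,\qquad p\eta'\le\Delta/5.$$

Consider a block starting at time $t$. Let $Z(a)=\theta_{t+n}(a)-\theta_t(a)$, and let $\bar r$ be the conditional mean of the block average of $R_s$. Let $\chi$ be the conditional expected corruption in the block.

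We have $|Z(a)|\le\eta'$. Within the block, $\pi_s(a)/\pi_t(a)\in[e^{-2\eta'},e^{2\eta'}]$. By the update rule,
$$\mathbb E_tZ(a)=\eta\sum_{s=t}^{t+n-1}\sum_{a'\ne a}\mathbb E_t\Big[\pi_s(a)\pi_s(a')\big(\tilde R_s(a)-\tilde R_s(a')\big)\Big].$$
Replace $\pi_s$ by $\pi_t$, using $e^{4\eta'}-1\le5\eta'$. Then replace $\tilde R_s$ by $R_s$. This gives
$$\mathbb E_tZ(a)=\eta'\sum_{a'\ne a}\pi_t(a)\pi_t(a')\big(\bar r(a)-\bar r(a')+E_{a,a'}\big),$$
where $|E_{a,a'}|\le10\eta'+2\chi\le\Delta/4+2\chi$. We also have
$$\mathbb E_t|Z(a)|\le2e^{2\eta'}\eta'\pi_t(a)\le3\eta'\pi_t(a),\qquad\mathbb E_tZ(a)^2\le3\eta'^2\pi_t(a).$$

The bound on $\mathbb E_t|Z(a)|$ gives (i). The formula for $\mathbb E_tZ(a^*)$ and condition (4) give (iv). For small $\varepsilon$, the same formula gives
$$\mathbb E_tZ(a^*)\ge\pi_t(a^*)\big(\tfrac23\eta'\Delta-A\chi\big)\quad\text{in bad rounds},$$
$$-\mathbb E_tZ(b)\ge\pi_t(b)\big(\tfrac23\eta'\Delta-A\chi\big)\quad\text{in good rounds, for }b\ne a^*.$$

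For $|q|\le p$ we have $|qZ(a)|\le1$ and $3|q|\eta'\le3\Delta/5$. Hence
$$-q\,\mathbb E_tZ(a)\ \le\ \mathbb E_te^{-qZ(a)}-1\ \le\ -q\,\mathbb E_tZ(a)+\tfrac35|q|\eta'\Delta\,\pi_t(a).$$
Since $3/5<2/3$, parts (ii) and (iii) follow.

Appendices A.3–A.5 use only Lemmas 3.1 and 4.1 and the budget constraint. They therefore apply to the sampled process, for every $\rho<p/K=4$. Within a block, $1-\pi_s(a^*)$ changes by a factor of at most $e^{2\eta'}$, so the bounds extend to all rounds. ∎

## C Supporting Results

Let $\sigma\le\tau\le\infty$ be stopping times. All processes below are adapted and integrable, and $d,g\ge0$. The first lemma is a form of the classical energy inequality (see Garsia, 1973). The second is a form of Ville's inequality.

**Lemma C.1.** Suppose that, for a constant $B>0$:

- on $\{\sigma<\tau\}$, $|U_s|\le B$ for all finite $s\in[\sigma,\tau]$;
- $\mathsf DU_s\ge d_s-g_s$ on $[\sigma,\tau)$;
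- $\mathbb E_s\sum_{j\ge s}g_j\,\mathbb I\{\sigma\le j<\tau\}\le B$ for every $s$.

Then $\Pr\big(\sum_{[\sigma,\tau)}d\ge6Bv\big)\le2e^{-v}$ for all $v>0$.

*Proof.* Let $d_j'=d_j\,\mathbb I\{\sigma\le j<\tau\}$ and $S=\sum_jd_j'$. The indicator is $\mathcal F_j$-measurable. Telescoping $U$ up to a finite horizon and then using monotone convergence gives $\mathbb E_s\sum_{j\ge s}d_j'\le3B$ for every $s$. For every integer $i\ge1$,
$$S^i\le i!\sum_{j_1\le\dots\le j_i}d_{j_1}'\cdots d_{j_i}'.$$
Conditioning successively from the last index gives $\mathbb ES^i\le i!\,(3B)^i$. Hence $\mathbb Ee^{S/(6B)}\le2$, and Markov's inequality finishes the proof. ∎

**Lemma C.2.** Suppose $V\ge0$, $\mathsf DV_s\le g_sV_s$ on $[\sigma,\tau)$, $\sum_{[\sigma,\tau)}g\le B$ almost surely, and $V_\sigma\le v$ on $\{\sigma<\tau\}$. Then, for every $v'>0$,
$$\Pr\big(\sigma<\tau\text{ and }V_s\ge v'\text{ for some finite }s\in[\sigma,\tau]\big)\le e^Bv/v'.$$

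*Proof.* From time $\sigma$ on, $V_{s\wedge\tau}\exp\big(-\sum_{\sigma\le j<s\wedge\tau}g_j\big)$ is a nonnegative super-martingale. Apply the maximal inequality conditionally on $\mathcal F_\sigma$. ∎
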